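# Multi-kernel spectral clustering without bandwidths: Hyperbolic geometry and the exact price of multiple scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-kernel spectral clustering handles clusters of very different radii by adding Gaussian kernels with several bandwidths. We ask how much statistical efficiency must be lost when one such sum has to serve all scales at once. For spherical Gaussian mixtures whose squared radii differ by a factor of at most $(\log n)^\beta$, $\beta\ge1$, the best worst-case threshold for exact recovery is $(3\beta+1)^2/(8\beta(\beta+1))$ times the information-theoretic one. This factor increases from $1$ to $9/8$. The lower bound allows any number of bandwidths within the range of the squared distances, any weights and any embedding dimension, even if they are chosen with the labels in hand.

The limit $9/8$ is attained, with no restriction on the scales, by the spectral embedding of the logarithms of the distances, which involves no bandwidth. The proof attaches to each observation a point of hyperbolic space and shows that the embedding reproduces these points row by row, without an eigengap assumption.

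## 1 Introduction

Kernel spectral clustering (KSC) forms the matrix $[f(\|x_i-x_j\|^2)]$, embeds the observations through its leading eigenvectors, and runs $K$-means. The usual profile $f(\theta)=e^{-\theta/h}$ responds only to squared distances of order $h$, so no single $h$ suits a mixture that contains both tight and diffuse clusters. Lin, Pan, Zhang and Zhou [1] therefore proposed *multi-KSC*, which uses

$$f(\theta)=\sum\nolimits_{t=1}^T\alpha_te^{-\theta/h_t}\tag{1.1}$$

with the $h_t$ taken to be quantiles of the pairwise squared distances. They proved exact recovery when the scales are few and far apart, each scale is hit by a quantile, and the population matrix has an eigengap of order $n$ and separated embedded centers.

The form (1.1) suggests that scales can be treated independently, by adding a kernel for each new scale. We ask whether this is true. *With unlimited bandwidths and the best weights, is a mixture with many scales as easy for multi-KSC as a mixture with one?*

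It is not, because two requirements on $f$ conflict. Define

$$\kappa(\theta)=\frac{\theta f''(\theta)}{2|f'(\theta)|},\qquad\text{so that}\qquad\frac{\mathrm d\log(\theta|f'(\theta)|)}{\mathrm d\log\theta}=1-2\kappa(\theta).\tag{1.2}$$

To weigh a difference of centers against a difference of radii as the likelihood ratio does, the kernel needs $\kappa=1$. To keep $K$-means from splitting a cluster at one scale and merging two at another, it needs $\theta|f'(\theta)|$ to vary little across scales. Over a wide range, the second requirement forces $\kappa$ to average $1/2$.

This manuscript makes three contributions. First, we prove a row-wise perturbation bound for power and logarithmic kernels, which are continuous versions of (1.1). It needs neither an eigengap nor a separation of scales.

Second, we find the sharp recovery threshold of these kernels. For $f=-\log$, it is within a factor $9/8$ of the information-theoretic threshold for every configuration of scales.

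Third, and mainly, we prove that no choice of quantiles, weights and embedding dimension has a better worst case. The two bounds match for every exponent $\beta$ in the range of scales.

### 1.1 Organization

Section 2 describes the geometry of the kernel matrix and states the perturbation bound. Section 3 gives the algorithm and the recovery results, including the main result, Theorem 3.4. The proofs are in Appendices A–C.

### 1.2 Related works

The first relevant line of work concerns kernel matrices in high dimension. El Karoui [10] showed that noise shifts squared distances additively, and Landa, Coifman and Kluger [12] treated the heteroskedastic case. Couillet and Benaych-Georges [8] analyzed KSC at one scale and at bounded signal-to-noise ratio. The insight that $f'$ and $f''$ set the relative weights of means and covariance traces is theirs. Further guarantees appear in [4, 18, 22]. To our knowledge, [1] is the strongest exact-recovery result for multi-scale KSC. None of these works gives a sharp exact-recovery threshold or a lower bound over bandwidths and weights.

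The second line concerns Gaussian mixtures. For equal variances, the sharp threshold is known [7, 16], and linear spectral methods attain it in suitable regimes [2, 14, 21]. Multi-stage algorithms handle very different radii under sufficient separation conditions that are not sharp [3, 5, 19]. Difficulties of spectral clustering on multi-scale data were documented in [15, 20]. Li et al. [13, Theorem 3.3] showed that one diffuse cluster raises the separation that semidefinite $K$-means requires of every pair. Our split-and-merge argument is in the same spirit, but it must hold for all kernels simultaneously.

We also borrow some tools. The logarithmic kernel has been used in classification [6], and the Hilbert embedding of hyperbolic space by $\log\cosh$ is due to Faraut and Harzallah [11]. Our row-wise analysis combines leave-one-out conditioning [2, 21] with the Neumann expansion of [9].

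### 1.3 Notations

We write $L=\log n$. The relation $a\lesssim b$ means $a\le Cb$ with $C$ depending only on fixed constants, and $a\ll b$ means $a/b\to0$. The norms $\|\cdot\|$, $\|\cdot\|_{\mathrm F}$ and $\|\cdot\|_{2,\infty}$ are the operator norm, the Frobenius norm and the largest row norm. The matrix $A_{\mathcal B}$ consists of the rows of $A$ indexed by $\mathcal B$. The identity is $\mathrm{Id}$, and $\mathbf 1_S$ is the indicator vector of $S$.

## 2 Spectral perturbation bounds

**Assumption 1** (Gaussian mixture). The index set is partitioned into $m\ge2$ clusters $\mathcal C_k$ of sizes $n_k$, with $n_{\min}=\min_kn_k\ge2$. The observations are independent, and $x_i=\mu_k+w_i$ with $w_i\sim\mathrm N(0,\Sigma_k)$, $\Sigma_k\neq0$, for $i\in\mathcal C_k$.

This assumption is in force throughout. Define

$$\tau_k=\operatorname{Tr}\Sigma_k,\quad\Theta=\frac{\max_k\tau_k}{\min_k\tau_k},\quad p=\min_k\frac{\tau_k}{\|\Sigma_k\|},\quad\rho=\sqrt{\frac{m+L}{p}},\quad\nu=m\Big(1+\frac np\Big).$$

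The mixture is *spherical* if every $\Sigma_k$ is a multiple of the identity. In that case $p$ is the ambient dimension.

A *profile* is a function $f$ on $(0,\infty)$ with $-f'(\theta)=\int h^{-1}e^{-\theta/h}\alpha(\mathrm dh)$ for a nonzero measure $\alpha$ on $(0,\infty)$. Finitely supported measures give (1.1). The choice $\alpha(\mathrm dh)\propto h^{-1-s}\mathrm dh$ gives the *power profiles*

$$f_s(\theta)=\theta^{-s}/s\quad(0<s\le1),\qquad f_0(\theta)=-\log\theta,$$

for which $\kappa\equiv(1+s)/2$. Thus $f_0$ gives the same weight to every octave of bandwidths. We use the centered matrix

$$M=JKJ,\qquad K_{ij}=f(\|x_i-x_j\|^2)\ \ (i\ne j),\qquad K_{ii}=\max_{j\ne i}K_{ij},\qquad J=\mathrm{Id}-\mathbf 1\mathbf 1^\top/n.\tag{2.1}$$

For $f_0$, this matrix does not depend on the unit of length. Let $\Lambda$ and $U$ contain its $r$ leading eigenvalues $\lambda_1\ge\dots\ge\lambda_r>0$ and their eigenvectors. The spectral embedding is $\mathfrak x_i=\Lambda^{1/2}U^\top e_i$.

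We now describe the geometry behind $M$. For $y=(\mu,\tau)$ and $y'=(\mu',\tau')$ with $\tau,\tau'>0$, put

$$\theta(y,y')=\|\mu-\mu'\|^2+\tau+\tau'.$$

With $\bar y_k=(\mu_k,\tau_k)$, the numbers $\theta_{k\ell}=\theta(\bar y_k,\bar y_\ell)$ are the mean squared distances used in [1]. Each kernel $e^{-\theta(y,y')/h}$ is positive semidefinite, so $f\circ\theta$ is conditionally positive semidefinite. By Schoenberg's theorem [17], there is a map $\Phi$ into a Hilbert space with

$$\|\Phi(y)-\Phi(y')\|^2=f(2\tau)+f(2\tau')-2f(\theta(y,y')).\tag{2.2}$$

Write $\Phi_k=\Phi(\bar y_k)$, $\delta_{k\ell}=\Phi_\ell-\Phi_k$ and $\mathfrak s_{k\ell}=\|\delta_{k\ell}\|$.

Regard $(\mu_k,\sqrt{\tau_k})$ as a point of the Poincaré half-space. The hyperbolic distance $d_{k\ell}$ between two such points satisfies

$$\cosh d_{k\ell}=\frac{\theta_{k\ell}}{\sqrt{\theta_{kk}\theta_{\ell\ell}}},\qquad\text{and hence}\qquad\mathfrak s_{k\ell}^2=2\log\cosh d_{k\ell}\quad\text{for }f=f_0.\tag{2.3}$$

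Each observation also has a position in this space. Let $\Pi$ be the orthogonal projection onto the span of the centers, and set

$$y_i=\big(\Pi x_i,\ \|x_i-\Pi x_i\|^2\big).$$

**Theorem 2.1** (row-wise perturbation). *Let $f=f_s$ with $s\in[0,1]$, and choose the unit of length so that $\min_k\tau_k=1$. For every $D>0$ there is a constant $C$ such that, if $\rho\le1/C$, the following holds with probability at least $1-n^{-D}$, simultaneously for all $\lambda_*\ge C\nu$.*

*Let $r$ be the number of eigenvalues of $M$ that are at least $\lambda_*$. Then $r\le m$, and there are a vector $\mathfrak t$ and a linear map $O$ with $\|O\|\le2$ such that, for all $k,\ell$ and $i\in\mathcal C_k$,*

$$\|\mathfrak x_i-O^\top\Phi(y_i)-\mathfrak t\|\le C\tau_k^{-s/2}\sqrt{\nu/\lambda_*}\,\big(\rho+n_{\min}^{-1/2}\big),\tag{2.4}$$

$$\|OO^\top\delta_{k\ell}-\delta_{k\ell}\|\le C\big(\mathfrak s_{k\ell}\,\nu/\lambda_*+\sqrt{\lambda_*/n_{\min}}\big),\tag{2.5}$$

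$$\sum\nolimits_k\sum\nolimits_{i\in\mathcal C_k}\|\mathfrak x_i-O^\top\Phi_k-\mathfrak t\|^2\le C\nu.\tag{2.6}$$

**Remark 2.1** (comparison with [1]). Take two spherical clusters of equal size and radius near the recovery threshold, with $p\lesssim n$. The eigenvalue that separates them has order $nL/p$. The perturbation bounds of [1] require a gap much larger than $np^{-1/3}$, whereas Theorem 2.1 applies to all eigenvalues above a multiple of $n/p$. The gain comes from placing the first-order fluctuations inside the reference points $y_i$. On the other hand, [1] covers non-Gaussian noise, which we do not.

## 3 Multi-kernel spectral clustering

> **Algorithm 1** (KSC with a power profile)
>
> **Input:** data; number of clusters $m$; exponent $s$; cutoff $\lambda_*$; a constant $\varepsilon_*\ge0$.
>
> **Step 1 (kernel construction).** Form $M$ from (2.1) with $f=f_s$.
>
> **Step 2 (spectral embedding).** Compute the $\mathfrak x_i$ from the eigenvalues that are at least $\lambda_*$.
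>
> **Step 3 (clustering).** Find $m$ centers whose $K$-means cost is within a factor $1+\varepsilon_*$ of the minimum, and assign each $\mathfrak x_i$ to a nearest center.

An output is *exact* if it equals the true partition. For the logarithmic kernel, hyperbolic separation alone guarantees this.

**Theorem 3.1** (exact recovery without bandwidths). *Let $s=0$. For every $D>0$ there is $C=C(D,\varepsilon_*)$ such that, if $\rho\le1/C$, $\lambda_*\ge C\nu$ and*

$$\min_{k\ne\ell}\log\cosh d_{k\ell}\ge C\Big(\frac{\log n}{p}+\frac{\lambda_*}{n_{\min}}\Big),$$

*then every output of Algorithm 1 is exact with probability at least $1-n^{-D}$.*

For sharp constants we turn to spherical mixtures. The benchmark is the smallest Bhattacharyya distance,

$$I=\min_{k\ne\ell}I_{k\ell},\qquad I_{k\ell}=\frac{p\|\mu_k-\mu_\ell\|^2}{4(\tau_k+\tau_\ell)}+\frac p2\log\frac{\tau_k+\tau_\ell}{2\sqrt{\tau_k\tau_\ell}}.$$

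With known parameters, the likelihood rule misclassifies an observation with probability at most $me^{-I}$. Below $I=\log n$, exact recovery is already impossible for equal radii [7, 16]. So $I=\log n$ is the information-theoretic threshold.

For an ordered pair $(k,\ell)$, define

$$a_{k\ell}=\frac{p\|\mu_\ell-\mu_k\|^2}{\tau_k},\qquad b_{k\ell}=\frac{p(\tau_\ell-\tau_k)^2}{2\tau_k^2},\qquad\mathcal E_{k\ell}(\kappa)=\frac{(a_{k\ell}+\kappa b_{k\ell})^2}{8(a_{k\ell}+\kappa^2b_{k\ell})}.$$

**Theorem 3.2** (sharp threshold). *Fix $s\in[0,1]$. Consider spherical mixtures with $\min_k\tau_k=1$, $p\gg L$ and $I\gtrsim L$, and suppose that*

$$\nu\ll\lambda_*\ll n_{\min}\Theta^{-s}L/p.\tag{3.1}$$

*Let $\mathcal E=\min_{k\ne\ell}\mathcal E_{k\ell}(\frac{1+s}2)$. With probability tending to one, every output of Algorithm 1 is exact if $\liminf\mathcal E/L>1$, and no output is exact if $\limsup\mathcal E/L<1$.*

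For $s=0$ and boundedly many clusters of comparable sizes, (3.1) can be met whenever $p\ll n\log n$, however large $\Theta$ is.

The lower bound applies to the following class of profiles. Put $\theta_-=\frac12\min\theta_{k\ell}$ and $\theta_+=\frac12\max\theta_{k\ell}$.

**Definition 3.3** (admissible profiles). Fix an arbitrary constant $C_0\ge8$. A profile is *admissible* if

$$f''(\theta_-)\le C_0f''(2\theta_-)\qquad\text{and}\qquad|f'(\theta_+)|\le C_0\theta_+f''(\theta_+).$$

All power profiles are admissible. So is every sum (1.1) with bandwidths in $[\theta_-/\log C_0,\ C_0\theta_+]$, whatever $T$ and the weights may be.

For $\beta\in[1,\infty]$, let $\mathcal P_\beta$ be the class of sequences of spherical mixtures with

$$\log n\ll p\lesssim n,\qquad n/n_{\min}=(\log n)^{o(1)},\qquad\Theta\le(\log n)^\beta.$$

The last condition is void when $\beta=\infty$. Define

$$c(\beta)=\frac{(3\beta+1)^2}{8\beta(\beta+1)},\qquad c(\infty)=\frac98.$$

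**Theorem 3.4** (the price of multiple scales). *Let $\beta\in[1,\infty]$.*

*(i) For every $c>c(\beta)$ there are an exponent $s$ and a cutoff $\lambda_*(n,p)$ with the following property. For every sequence in $\mathcal P_\beta$ with $I\ge c\log n$, measured in the unit $\min_k\tau_k=1$, every output of Algorithm 1 is exact with probability tending to one. For $\beta=\infty$, one can take $s=0$ and $\lambda_*=(n/p)\sqrt{\log n}$.*

*(ii) If $1<c<c(\beta)$, there is a sequence in $\mathcal P_\beta$ with $I=(c+o(1))\log n$ for which the following holds with probability tending to one. There is no admissible profile and no $r\ge1$ for which the true partition minimizes the $K$-means cost of the embedding. The same is true for the uncentered, zero-diagonal matrix of [1, Algorithm 1], simultaneously for all $T$, quantile levels, weights and $r$.*

**Remark 3.1** (unit of length). The unit is irrelevant for $s=0$. For $s>0$, one may rescale the data so that the smallest squared distance equals $2$. By (A.1) below, this amounts to multiplying $\lambda_*$ by $1+o(1)$. That is harmless, since Theorem 2.1 holds for all cutoffs at once.

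**Remark 3.2** (scope of the lower bound). The event in (ii) does not depend on the kernel, so even tuning with the true labels cannot help. The hard mixtures have $m\asymp(\log\log n)^4$ and $p=n^{o(1)}$. The theorem makes no claim about the normalized Laplacian, locally scaled kernels [20], or procedures that refine the $K$-means output.

## A Perturbation analysis for multi-kernel matrices

### A.1 Decomposition of the kernel matrix

For $i\in\mathcal C_k$, define

$$z_i=\frac{w_i-\Pi w_i}{\sqrt{\tau_k}},\qquad\zeta_i=\|w_i\|^2-\tau_k,\qquad\epsilon_i^2=\frac{\|\Pi w_i\|^2}{\tau_k}+\frac{\zeta_i^2}{\tau_k^2}.$$

Let $Z$ have rows $z_i$, and put $W=ZZ^\top$. Throughout the appendices, $\rho$ is at most a small constant.

**Lemma A.1** (concentration). *For every $D$, there is an event $\Xi$ of probability at least $1-n^{-D}$ on which:*

1. *$\epsilon_i\lesssim\rho$, and $|W_{ij}|\lesssim\rho$ for $i\neq j$.*
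2. *$\sum_{j\ne i}W_{ij}^4\lesssim n/p^2$, and hence $\sum_{j\neq i}W_{ij}^2\lesssim n/p$.*
3. *$\sum_i\epsilon_i^2\lesssim mn/p$, and $\sum_{i\in\mathcal C_k}\epsilon_i^2\lesssim mn_k/p+\rho^2L$.*
4. *$\|Z\|^2\lesssim1+n/p$, and $\|Z_{\mathcal B}\|^2\lesssim1+|\mathcal B|L/p$ for all index sets $\mathcal B$.*

*Proof.* Gaussian concentration for $\|\Pi w_i\|$ and $\|w_i\|$ gives $\epsilon_i\lesssim\rho$ and $\|z_i\|\le2$. Given such a $z_i$, the $W_{ij}$ with $j\neq i$ are independent centered Gaussians of variance at most $4/p$. This gives the rest of (1). Concentration of their $\ell_4$ norm gives (2).

We have $\mathbb E\epsilon_i^2\le(m+2)/p$. Bernstein's inequality for the $\epsilon_i^2$, truncated at $C\rho^2$, bounds their sum over a fixed set $S$ by $C(m|S|/p+\rho^2L)$. This proves (3).

For a unit vector $g$, the Gaussian vector $Z^\top g$ has covariance of trace at most $1$ and norm at most $1/p$. Hence $\mathbb P\{\|Z^\top g\|>1+t/\sqrt p\}\le e^{-t^2/2}$. Now (4) follows by a union bound over $\frac12$-nets of size $5^{|\mathcal B|}$ and over the sets $\mathcal B$ of each size. ∎

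For $i\in\mathcal C_k$ and $j\in\mathcal C_\ell$, direct expansion gives

$$\begin{aligned}\|x_i-x_j\|^2&=\theta(y_i,y_j)-2\sqrt{\tau_k\tau_\ell}\,W_{ij},\\ \theta(y_i,y_j)&=\theta_{k\ell}+\zeta_i+\zeta_j+2\langle\mu_k-\mu_\ell,\Pi w_i-\Pi w_j\rangle-2\langle\Pi w_i,\Pi w_j\rangle.\end{aligned}\tag{A.1}$$

On $\Xi$, the second line equals $\theta_{k\ell}(1+O(\epsilon_i+\epsilon_j))$.

Translate $\Phi$ so that $\sum_i\Phi(y_i)=0$. Let $Y$ have rows $\Phi(y_i)$, and let $\bar Y$ have rows $\Phi_k$ for $i\in\mathcal C_k$. Put $G=Y-\bar Y$, with rows $G_i$. With $E=K-[f(\theta(y_i,y_j))]$, identity (2.2) gives

$$M=YY^\top+JEJ.\tag{A.2}$$

Fix a constant $\varepsilon_0\in(0,1)$, and define the *intensity* of cluster $k$ as $v_k=\tau_k|f'((2-\varepsilon_0)\tau_k)|$. For $f_s$ we have $v_k\asymp\tau_k^{-s}$. For any profile, $j\in\{1,2,3\}$ and $\theta\ge(1-\varepsilon_0/4)\theta_{k\ell}$,

$$\theta_{k\ell}^{j-1}|f^{(j)}(\theta)|\lesssim\int h^{-1}e^{-(1-\varepsilon_0/2)(\tau_k+\tau_\ell)/h}\alpha(\mathrm dh)\le\sqrt{\frac{v_kv_\ell}{\tau_k\tau_\ell}}.\tag{A.3}$$

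The first step uses $x^{j-1}e^{-\varepsilon_0x/4}\lesssim1$ and $\theta_{k\ell}\ge\tau_k+\tau_\ell$. The second is Cauchy–Schwarz.

**Lemma A.2** (residual). *On $\Xi$, the following holds for all profiles at once. For distinct $i\in\mathcal C_k$ and $j\in\mathcal C_\ell$,*

$$\|G_i\|\lesssim\sqrt{v_k}\,\epsilon_i,\qquad E_{ij}=\sqrt{v_kv_\ell}\,(Q_{k\ell}W_{ij}+R_{ij}),\qquad Q_{k\ell}:=2|f'(\theta_{k\ell})|\sqrt{\frac{\tau_k\tau_\ell}{v_kv_\ell}}\lesssim1.$$

*With diagonals set to zero, $\|R\|_{2,\infty}\lesssim\rho\sqrt\nu$ and $\|[Q_{k\ell}W_{ij}+R_{ij}]\|\lesssim\nu/\sqrt m$.*

*Proof.* The two components of $y_i-\bar y_k$ have sizes $O(\epsilon_i\sqrt{\tau_k})$ and $O(\epsilon_i\tau_k)$. The bound on $G_i$ therefore follows from (2.2), Taylor's formula and (A.3).

By (A.1), (A.3) and the mean value theorem, $|R_{ij}|\lesssim|W_{ij}|(\epsilon_i+\epsilon_j+|W_{ij}|)$. Lemma A.1 then gives the row bound and $\|R\|_{\mathrm F}^2\lesssim mn^2/p^2$.

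Since $|f'|$ is a mixture of exponentials, $Q$ is positive semidefinite. Schur's bound for Hadamard products gives $\|[Q_{k\ell}W_{ij}]\|\lesssim\|Z\|^2\lesssim1+n/p$. Deleting the diagonal changes the norm by $O(1)$. ∎

### A.2 Proof of Theorem 2.1

Work on $\Xi$, taken with $D+1$ in place of $D$. Here $v_k\lesssim1$.

The squared distance from $x_i$ to its nearest neighbor is $(1+O(\rho))\min_\ell\theta_{k\ell}$, and $\min_\ell\theta_{k\ell}\in[\tau_k,2\tau_k]$. Hence $|E_{ii}|\lesssim v_k$. Let $K^0$ be $K$ with its diagonal replaced by the deterministic values $f(\min_\ell\theta_{k\ell})$, so that $\|K-K^0\|\lesssim\rho$.

Let $P_1$ project onto the vectors that sum to zero on each cluster. Since $P_1KP_1=P_1(GG^\top+E)P_1$, Lemma A.2 yields

$$\|G\|_{\mathrm F}^2\lesssim\nu,\qquad\|E\|\lesssim\nu/\sqrt m,\qquad\|P_1KP_1\|+\|P_1K^0P_1\|\lesssim\nu.\tag{A.4}$$

The range of $P_1$ has codimension $m$, and $P_1MP_1=P_1KP_1$. The min-max principle gives $r\le m$.

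*Construction of $O$.* Put $O=Y^\top U\Lambda^{-1/2}$. From (A.2) and $JU=U$,

$$U\Lambda^{1/2}=YO+JEU\Lambda^{-1/2}.\tag{A.5}$$

The factor $J$ adds the same vector $\mathfrak t$ to every row of $EU\Lambda^{-1/2}$. Moreover, $O^\top O=\mathrm{Id}-\Lambda^{-1/2}U^\top EU\Lambda^{-1/2}$. Hence $\|O\|\le2$ and $\|OO^\top-P\|\lesssim\nu/\lambda_*$, where $P$ projects onto the range of $O$. The left side of (2.6) is at most $C(\|G\|_{\mathrm F}^2+r\|E\|^2/\lambda_*)\lesssim\nu$.

Since $U^\top Y(\mathrm{Id}-P)=0$, we have

$$\|Y(\mathrm{Id}-P)\|^2\le\|(\mathrm{Id}-UU^\top)Y\|^2\le\lambda_*+\|E\|.$$

Therefore $\sqrt{n_k}\|(\mathrm{Id}-P)\Phi_k\|\le\|Y(\mathrm{Id}-P)\|+\|G\|\lesssim\sqrt{\lambda_*}$. This proves (2.5).

*A subspace independent of $x_i$.* Fix $i\in\mathcal C_k$ and write $U_i=e_i^\top U$. Let $P'$ project onto the vectors in the range of $P_1$ that vanish at $i$. Let $\mathcal V_0$ be the span of the vectors $\mathbf 1_{\mathcal C_\ell\setminus\{i\}}$. Put $B=P'K^0P'$, $j_0=\lceil\log_2n\rceil$ and

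$$\mathcal V=\mathcal V_0+\sum\nolimits_{0\le j<j_0}B^jP'K^0\mathcal V_0.$$

This space has dimension $O(mL)$ and depends on neither $x_i$ nor $\lambda_*$.

Set $e_i'=e_i-\mathbf 1_{\mathcal C_k\setminus\{i\}}/(n_k-1)$, which lies in the range of $P_1$. Then $U=P'U+e_i'U_i+U_0$, where the columns of $U_0$ lie in $\mathcal V_0$. The eigenvalue equation gives

$$P'U\Lambda=BP'U+P'K^0U_0+S,\qquad S=P'K^0e_i'U_i+P'(K-K^0)U.$$

By (A.4), $\|B\|\le\lambda_*/2$ and $\|S\|\lesssim\nu\|U_i\|+\rho$. Iterating,

$$P'U=\sum\nolimits_{j<j_0}B^j(P'K^0U_0+S)\Lambda^{-j-1}+B^{j_0}P'U\Lambda^{-j_0}.$$

The terms containing $U_0$ have columns in $\mathcal V$. If $P_{\mathcal V}$ is the projection onto $\mathcal V$, it follows that

$$\|(\mathrm{Id}-P_{\mathcal V})U\|\lesssim\|U_i\|+\rho+1/n.\tag{A.6}$$

*Control of one row.* Let $\psi_j=\sqrt{v_\ell}\,Q_{k\ell}W_{ij}$ for $j\in\mathcal C_\ell\setminus\{i\}$, and $\psi_i=0$. Then $\|\psi\|\lesssim\sqrt\nu$ on $\Xi$. Given the other observations, $\psi$ is a centered Gaussian vector whose covariance has norm $O(\|Z_{\{i\}^c}\|^2/p)$. So, on $\Xi$ and outside an event of probability $n^{-D-2}$,

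$$\|P_{\mathcal V}\psi\|^2\lesssim mL(1+n/p)/p\le\nu\rho^2.$$

Take a union bound over $i$. Together with (A.6) and the bounds on $R$ and $E_{ii}$, this gives

$$\|e_i^\top EU\|\lesssim\sqrt{v_k\nu}\,(\rho+\|U_i\|+1/n).\tag{A.7}$$

*Conclusion.* The rows of $(\mathrm{Id}-P_1)U$ have norm at most $n_{\min}^{-1/2}$. By (A.5), $P_1U=P_1(GO+EU\Lambda^{-1/2})\Lambda^{-1/2}$. Since $P_1$ at most doubles the largest row norm,

$$\|U\|_{2,\infty}\le n_{\min}^{-1/2}+C\lambda_*^{-1/2}(\rho+\|U\|_{2,\infty}+1/n).$$

As $\lambda_*$ exceeds a large constant, $\|U\|_{2,\infty}\lesssim n_{\min}^{-1/2}+\rho$. Substituting in (A.7) and (A.5) proves (2.4). ∎

## B A technical lemma for close pairs

Consider spherical mixtures with $m\lesssim L\ll p$, so that $\rho^2\asymp L/p$. Fix an ordered pair $(k,\ell)$ and drop its subscripts from $a,b,\delta,\mathfrak s$. Call the pair *close* if $a+b\lesssim L$. For a close pair, Taylor expansion gives

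$$I_{k\ell}=(1+o(1))(a+b)/8.\tag{B.1}$$

For $i\in\mathcal C_k$ and $\Delta=\mu_\ell-\mu_k$, define

$$\Gamma_i(\kappa)=\frac p{\tau_k}\Big(\langle w_i,\Delta\rangle+\kappa\,\frac{\tau_\ell-\tau_k}{2\tau_k}\,\zeta_i\Big).$$

**Lemma B.1.** *Let the pair be close.*

*(i) On $\Xi$, for all profiles at once, $\mathfrak s^2\lesssim v_k\rho^2$ and, with $\kappa=\kappa(2\tau_k)$,*

$$\mathfrak s^2-2\langle G_i,\delta\rangle=\frac{2\tau_k|f'(2\tau_k)|}{p}\big(a+\kappa b-2\Gamma_i(\kappa)\big)+O(v_k\rho^3).$$

*(ii) Fix $\kappa\ge0$ and $x>0$. If $(a+\kappa^2b)/L\to V>0$, then $\mathbb P\{\Gamma_i(\kappa)\ge xL\}=n^{-x^2/(2V)+o(1)}$.*

*Proof.* We have $\theta(y_i,\bar y_\ell)=\|x_i-\mu_\ell\|^2+\tau_\ell$. Polarizing (2.2),

$$\langle G_i,\delta\rangle=f(\theta_{k\ell}+\zeta_i-2\langle w_i,\Delta\rangle)-f(\theta_{kk}+\zeta_i)-f(\theta_{k\ell})+f(\theta_{kk}).$$

Here $\zeta_i$ and $\tau_\ell-\tau_k$ are $O(\rho\tau_k)$, while $\|\Delta\|^2$ and $\langle w_i,\Delta\rangle=\langle\Pi w_i,\Delta\rangle$ are $O(\rho^2\tau_k)$. Expand at $2\tau_k$ and use (A.3). Up to $O(v_k\rho^3)$,

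$$\langle G_i,\delta\rangle=2|f'|\langle w_i,\Delta\rangle+f''\cdot(\tau_\ell-\tau_k)\zeta_i,\qquad\mathfrak s^2=2|f'|\|\Delta\|^2+f''\cdot(\tau_\ell-\tau_k)^2.$$

This proves (i).

In standard Gaussian coordinates, $\Gamma_i=\sqrt a\,g_1+\sigma\sum_{j\le p}(g_j^2-1)$ with $2p\sigma^2=\kappa^2b$, so $\sigma\to0$. Hence $L^{-1}\log\mathbb Ee^{t\Gamma_i}\to t^2V/2$ for every real $t$. The Gärtner–Ellis theorem gives (ii). ∎

## C Analysis of the clustering algorithm

### C.1 Exact recovery

**Lemma C.1** (margins). *Work on the event constructed for Theorem 2.1. Suppose that $\sqrt{v_k}\rho\lesssim\mathfrak s_{k\ell}$ for all $k\ne\ell$, and that*

$$\gamma:=\sqrt{\nu/\lambda_*}+\sqrt{\lambda_*/n_{\min}}\big/\min\nolimits_{k\neq\ell}\mathfrak s_{k\ell}$$

*is at most a small constant. Then the centers $\hat{\mathfrak a}_k$ of Step 3 can be labeled so that some point of $\mathcal C_k$ is assigned to $\hat{\mathfrak a}_k$ and, for $i\in\mathcal C_k$ and $\ell\ne k$,*

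$$\|\mathfrak x_i-\hat{\mathfrak a}_\ell\|^2-\|\mathfrak x_i-\hat{\mathfrak a}_k\|^2=\mathfrak s_{k\ell}^2-2\langle G_i,\delta_{k\ell}\rangle+O(\gamma\,\mathfrak s_{k\ell}^2).\tag{C.1}$$

*Proof.* Put $\bar{\mathfrak a}_k=O^\top\Phi_k+\mathfrak t$. By (2.6), both these centers and the computed ones have cost $O(\nu)$. So some point of $\mathcal C_k$ is within $O(\sqrt{\nu/n_{\min}})$ of both $\bar{\mathfrak a}_k$ and its assigned center, which we call $\hat{\mathfrak a}_k$. By (2.5), $\|\bar{\mathfrak a}_\ell-\bar{\mathfrak a}_k\|=(1+O(\gamma))\mathfrak s_{k\ell}$, so the $\hat{\mathfrak a}_k$ are distinct.

Using also (2.4), the vectors $\mathfrak x_i-\hat{\mathfrak a}_k$ and $\hat{\mathfrak a}_\ell-\hat{\mathfrak a}_k$ are within $C\gamma\mathfrak s_{k\ell}$ of $O^\top G_i$ and $O^\top\delta_{k\ell}$, respectively. Expanding the squares and applying (2.5) once more gives (C.1). ∎

*Proof of Theorem 3.1.* Since $\lambda_*/n_{\min}\ge m/p$, the hypotheses and (2.3) make $\gamma$ and $\rho/\mathfrak s_{k\ell}$ as small as we wish. As $\|G_i\|\lesssim\rho$, all margins (C.1) are positive. ∎

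*Proof of Theorem 3.2.* Condition (3.1) implies $m^2\le mn/n_{\min}\ll L$. Write

$$\mathfrak s_{k\ell}^2=\big[f(2\tau_k)+f(2\tau_\ell)-2f(\tau_k+\tau_\ell)\big]+2\big[f(\tau_k+\tau_\ell)-f(\theta_{k\ell})\big].$$

Both brackets are nonnegative. If $\tau_\ell/\tau_k\notin[\frac12,2]$, the first is $\gtrsim v_k$. Otherwise they are $\gtrsim v_kb/p$ and $\gtrsim v_k\min(1,a/p)$, respectively. Thus

$$\mathfrak s_{k\ell}^2\gtrsim v_k\min\{1,(a+b)/p\}.\tag{C.2}$$

By (B.1) and $I\gtrsim L$, every pair has $a+b\gtrsim L$. Hence Lemma C.1 applies, with $\gamma\to0$.

Take any sequence of ordered pairs. Along a subsequence, either $(a+b)/L\to\infty$, or $a/L$ and $b/L$ converge. In the first case, (C.2) gives $\|G_i\|\ll\mathfrak s_{k\ell}$, and all margins of the pair are positive.

In the second case, Lemma B.1(i) shows that the margin of $i$ has the sign of $a+\kappa b-2\Gamma_i(\kappa)+o(L)$, where $\kappa=(1+s)/2$. For fixed $t>0$, Lemma B.1(ii) gives

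$$\mathbb P\{2\Gamma_i(\kappa)\ge t(a+\kappa b)\}=\exp\big(-(t^2+o(1))\mathcal E_{k\ell}(\kappa)\big).\tag{C.3}$$

If $\liminf\mathcal E/L>1$, take $t<1$ close to $1$. A union bound over the $n$ points and $m^2$ pairs shows that all margins are positive.

If $\limsup\mathcal E/L<1$, the minimizing pair is close. Take $t>1$ close to $1$. The $n_k=n^{1-o(1)}$ events in (C.3) are independent, so one of them occurs with probability tending to one. That point is not assigned to $\hat{\mathfrak a}_k$, whereas another point of $\mathcal C_k$ is. ∎

*Proof of Theorem 3.4(i).* We have $(a+b)(a+\kappa^2b)=(a+\kappa b)^2+(1-\kappa)^2ab$ and $4\kappa ab\le(a+\kappa b)^2$. Together they give Kantorovich's inequality

$$\mathcal E_{k\ell}(\kappa)\ge\frac{4\kappa}{(1+\kappa)^2}\cdot\frac{a+b}8,$$

with equality when $a=\kappa b$. At $\kappa_*=(1+1/\beta)/2$, the first factor equals $1/c(\beta)$. By (B.1), $\liminf\min_{k\neq\ell}(a+b)/(8L)\ge c$.

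Choose $s<1/\beta$ close to $1/\beta$. If $\beta=\infty$, take $s=0$ and read $s\beta$ as $0$. Then $\liminf\mathcal E/L>1$, and $\lambda_*=(n/p)L^{(1-s\beta)/2}$ satisfies (3.1). Theorem 3.2 applies. ∎

### C.2 Proof of Theorem 3.4(ii)

By continuity of $c(\beta)$, we may assume $1<\beta<\infty$. Let $\kappa_*=(1+1/\beta)/2$.

The mixture below contains large and small pairs of clusters throughout its range of scales. If $K$-means keeps the small pairs apart, then neither the noise nor the spectral truncation can matter for the large pairs. We then find a large pair at which $\kappa$ is too small.

*The mixture.* Put $H=\beta\log L$ and $p=\lceil e^{\sqrt L}\rceil$. For $0\le j<\lfloor H^4\rfloor$, place a pair of clusters at the scale $\tau=e^{j/H^3}$. Each pair has a shift $\Delta$ along its own coordinate axis.

- For even $j$, the pair is *heavy*. Its parameters are $(0,\tau)$ and $(\Delta,\tau')$, with $\tau'>\tau$, $a=\kappa_*b$ and $a+b=8cL$.
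- For odd $j$, the pair is *light*. Its parameters are $(\pm\Delta/2,\tau)$, with $a=8cL$.

Thus $m=2\lfloor H^4\rfloor$. Each light cluster has $N'=\lfloor n/m^8\rfloor$ points. The heavy clusters share the remaining points as evenly as possible, so their sizes have order $N:=n/m$.

Clusters from different pairs have $I_{k\ell}\gtrsim pH^{-6}\gg L$. Hence $I=(c+o(1))L$, and the sequence belongs to $\mathcal P_\beta$. Also $\theta_-=1$, $\theta_+\sim\Theta\sim L^\beta$ and $\nu\asymp mn/p$.

*The event.* For a heavy pair,

$$\frac{\mathcal E_{k\ell}(\kappa)}L=\frac{c\,(\kappa_*+\kappa)^2}{(1+\kappa_*)(\kappa_*+\kappa^2)}.$$

This is increasing on $[0,1]$ and equals $c/c(\beta)<1$ at $\kappa_*$. Choose the constant $\varepsilon_0$ of Appendix A so small that $\kappa_1:=\kappa_*+3\varepsilon_0\le1$ and $(1+2\varepsilon_0)^2\mathcal E_{k\ell}(\kappa_1)/L<1$.

With probability tending to one, $\Xi$ holds and the first cluster $\mathcal C_k$ of every heavy pair has two further properties.

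- **(E1)** For every $\kappa\in[0,\kappa_1]$, at least $p$ of its points satisfy $2\Gamma_i(\kappa)\ge(1+\varepsilon_0)(a+\kappa b)$.
- **(E2)** Put $t_i=\log\|x_i\|^2$. At least a tenth of its points have $t_i\ge\log\tau_k+p^{-1/2}$, and at least a tenth have $t_i\le\log\tau_k-p^{-1/2}$.

For (E1), first fix $\kappa$ and replace $\varepsilon_0$ by $2\varepsilon_0$. By Lemma B.1(ii), the number of such points is binomial with mean at least a fixed positive power of $n$, while $p=n^{o(1)}$. On $\Xi$, both sides of the inequality are $O(L)$-Lipschitz in $\kappa$, so a fixed finite grid of values suffices. Property (E2) follows from the central limit theorem for $\chi_p^2$ and Hoeffding's inequality.

The rest of the proof is deterministic, and all its estimates are uniform in $f$ and $r$. Suppose that the true partition minimizes the $K$-means cost for some admissible $f$ and some $r$.

*Normalization.* Multiply $f$ by a constant so that $\max_{[1,\theta_+]}\theta^2f''(\theta)=1$. Integrating $f''$ and using admissibility and monotonicity, we obtain

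$$\theta|f'(\theta)|+\theta^2f''(\theta)\lesssim1\quad\text{on }[1,3\Theta].\tag{C.4}$$

In particular, $v_k\lesssim1$ and $|E_{ii}|\lesssim H$.

The matrix of [1] fits the same framework. Its bandwidths lie in $[1,3\theta_+]$, so $f$ is admissible and $0\le f\lesssim\Theta|f'|$. By (C.4), $f\lesssim H$ on $[1,3\Theta]$, so the zero diagonal again gives $|E_{ii}|\lesssim H$. In this case take $J=\mathrm{Id}$ and $M=K$, and choose $\Phi$ with $\langle\Phi(y),\Phi(y')\rangle=f(\theta(y,y'))$.

In both cases (A.2) holds, $JY=Y$, $JU=U$, and $\|G\|^2+\|E\|\lesssim\nu$.

For disjoint sets $S,S'$, their *contrast* is the unit vector $q$ proportional to $\mathbf 1_{S'}/|S'|-\mathbf 1_S/|S|$. Merging the two sets raises the $K$-means cost by exactly $\|\Lambda^{1/2}U^\top q\|^2$.

*Step 1: splitting some cluster gains at least of order $\nu/m^3$.* There is $\theta_0\in[16,\theta_+]$ with $\theta_0^2f''(\theta_0)\gtrsim1$. Indeed, if the maximum in the normalization is attained below $16$, then log-convexity of $f''$ and admissibility give $f''(16)\ge C_0^{-15}f''(1)\gtrsim1$.

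Consider the points with $\tau_k\in[\theta_0/16,\theta_0/12]$ and those with $\tau_k\in[\theta_0/4,\theta_0/3]$. Each group has $\asymp n/H$ points. Let $g$ be the difference of their uniform probability vectors. Off the diagonal, $K_{ij}=f(\tau_k+\tau_\ell)+O(\rho)$. So, up to $o(1)$, $g^\top Mg$ is an average of second differences of $f$, each at least $f''(\theta_0)(\theta_0/6)^2$. Hence

$$\lambda_1\gtrsim n/H.$$

Let $u$ be the first column of $U$, and define $F(t)=\sum_ju_jf(e^t+\|x_j\|^2)$. By (C.4), $|F'|+|F''|\lesssim\sqrt n$ on $[-\frac12,\log\Theta+\frac12]$. In this mixture $\|\Pi x_i\|\lesssim\rho\sqrt{\tau_k}$, so $K_{ij}=f(\|x_i\|^2+\|x_j\|^2)+E_{ij}+O(\rho^2)$. Consequently

$$\big\|\lambda_1u-J\,(F(t_i))_{i\le n}\big\|\lesssim n\rho^2.\tag{C.5}$$

Let $F_*=\max_{[0,\log\Theta]}|F'|$. Then $\|J(F(t_i))_i\|\lesssim\sqrt nHF_*+n\rho$. In the centered case this is immediate. In the uncentered case we may take $u\ge0$ by Perron–Frobenius. Then $0\le F(\log\Theta)\lesssim|F'(\log\Theta)|$, which gives the same bound. By (C.5),

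$$F_*\gtrsim\lambda_1/(H\sqrt n)\gtrsim\sqrt n/H^2.$$

The heavy scales have logarithmic spacing $2H^{-3}$, and $|F''|\lesssim\sqrt n$. So for the first cluster of some heavy pair, $|F'|\ge F_*/2$ on an interval containing all its $t_i$. Split this cluster at $t_i=\log\tau_k$, and let $q'$ be the contrast of the two parts.

By (E2) and (C.5), $|\lambda_1\langle u,q'\rangle|\gtrsim F_*\sqrt{N/p}$, the error $n\rho^2$ being of smaller order. The split lowers the cost by at least

$$\lambda_1\langle u,q'\rangle^2\gtrsim\frac{F_*^2N}{p\lambda_1}\gtrsim\frac N{pH^3}\gtrsim\frac\nu{m^3}.$$

*Step 2: light pairs control the noise and the truncation.* Let $q$ be the contrast of a light pair $(k,\ell)$. Put $\mathfrak m=\|\Lambda^{1/2}U^\top q\|^2$ and $\omega=N'v_k\rho^2$. Merging this pair and making the split of Step 1 leaves $m$ clusters. Optimality therefore forces $\mathfrak m\gtrsim\nu/m^3$.

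Lemmas A.2 and B.1, together with $\nu\lesssim N'\rho^2$, give

$$\|Y^\top q\|^2+\|\bar Y^\top q\|^2\lesssim\omega,\qquad\|Eq\|\lesssim\sqrt{v_k}\,\nu+H\lesssim\sqrt{\nu\omega}+H.$$

With $\hat q=UU^\top q$, we have $\mathfrak m=\hat q^\top M\hat q=\hat q^\top Mq$. The first identity gives $\|Y^\top\hat q\|^2\le\mathfrak m+C\nu$. The second then gives $\mathfrak m\lesssim\sqrt{(\mathfrak m+\nu)\omega}+H$. Since $H\ll\nu/m^3$, it follows that

$$\omega\gtrsim\nu/m^6.\tag{C.6}$$

We next bound $\lambda_r$. By the mirror symmetry of the light pair, $q$ is an eigenvector of the blockwise constant matrix $[f(\theta_{k'\ell'})]$. Equivalently, $J\bar Y\bar Y^\top q=\lambda q$ with $\lambda=\|\bar Y^\top q\|^2\lesssim\omega$. Applying $U^\top$ to $Mq$ yields

$$(\Lambda-\lambda)U^\top q=U^\top(G\bar Y^\top q+Eq)+U^\top YG^\top q.$$

Suppose that $\lambda_r\ge2\lambda+\nu$. Then $\|\Lambda^{-1/2}U^\top Y\|^2\le1+\|E\|/\lambda_r\lesssim1$. Multiplying the last display by $\Lambda^{-1/2}$ gives

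$$\mathfrak m\lesssim\nu\omega/\lambda_r+\|G^\top q\|^2.$$

By Lemma A.1(3), $\|G^\top q\|^2\lesssim mN'/p\lesssim\nu/m^8\ll\mathfrak m$. Hence $\lambda_r\lesssim m^3\omega$.

Combining this with (C.6), which also covers the case $\lambda_r<2\lambda+\nu$, we find that every light cluster satisfies

$$\nu+\lambda_r\lesssim m^6\omega\ll Nv_k\rho^2,\qquad\text{and in particular}\qquad v_k\gtrsim1/L.\tag{C.7}$$

*Step 3: a scale at which $\kappa$ is too small.* Applied to the last light pair, (C.7) gives $\Theta|f'(\Theta)|\gtrsim1/L$. If $\kappa>\kappa_*+\varepsilon_0$ throughout $[2,\Theta]$, then (1.2) and (C.4) would give

$$\Theta|f'(\Theta)|\lesssim\Theta^{-1/\beta-2\varepsilon_0}\ll1/L.$$

Hence $\kappa(\theta_1)\le\kappa_*+\varepsilon_0$ for some $\theta_1\in[2,\Theta]$.

Choose a heavy pair $(k,\ell)$ with $2\tau_k=(1+\varepsilon_0+o(1))\theta_1$, and an adjacent light pair. Since $|f'|$ is log-convex, $f''/|f'|$ is nonincreasing. This has two consequences. First, $\kappa(2\tau_k)\le\kappa_1$. Second, $|f'|$ varies by a bounded factor on $[\theta_1,3\theta_1]$.

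That interval contains $(2-\varepsilon_0)\tau$ for all four clusters, so their intensities are all comparable to $v:=\tau_k|f'(2\tau_k)|$. By (C.7),

$$\eta:=\sqrt{(\nu+\lambda_r)/N}\ll\sqrt v\,\rho,\qquad v\gtrsim1/L.$$

*Step 4: a misplaced observation.* For this heavy pair, put

$$g=\frac{\mathbf 1_{\mathcal C_\ell}}{n_\ell}-\frac{\mathbf 1_{\mathcal C_k}}{n_k},\qquad\bar g=\frac{\mathbf 1_{\mathcal C_\ell}}{2n_\ell}+\frac{\mathbf 1_{\mathcal C_k}}{2n_k},\qquad\hat g=UU^\top g.$$

The point $\mathfrak x_i$ is strictly closer to the centroid of $\mathcal C_\ell$ than to that of $\mathcal C_k$ exactly when $(e_i-\bar g)^\top M\hat g>0$.

By (A.2), $\|Y^\top(g-\hat g)\|^2\le(\lambda_r+\|E\|)\|g\|^2\lesssim\eta^2$. Also $\|G^\top g\|+\|G^\top\bar g\|\lesssim\eta$. Hence, for $i\in\mathcal C_k$,

$$Y^\top\hat g=\delta+O(\eta),\qquad Y^\top(e_i-\bar g)=G_i-\delta/2+O(\eta),\qquad|\bar g^\top E\hat g|\lesssim\eta^2.$$

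Since $\|G_i\|+\|\delta\|\lesssim\sqrt v\rho$, we obtain

$$(e_i-\bar g)^\top M\hat g=\langle G_i,\delta\rangle-\tfrac12\mathfrak s^2+e_i^\top E\hat g+o(v\rho^2).\tag{C.8}$$

Let $\mathcal B$ consist of $p$ points supplied by (E1) for $\kappa=\kappa(2\tau_k)$. By Lemma B.1(i), $\langle G_i,\delta\rangle-\frac12\mathfrak s^2\gtrsim v\rho^2$ for every $i\in\mathcal B$. Lemmas A.1(4) and A.2 give

$$\|E_{\mathcal B}\|\lesssim\sqrt v\,\big(\|Z_{\mathcal B}\|\|Z\|+\sqrt p\,\|R\|_{2,\infty}\big)+H\lesssim\sqrt p\,\rho\sqrt{v\nu}.$$

So some $i\in\mathcal B$ has $|e_i^\top E\hat g|\lesssim\rho\sqrt{v\nu/N}\ll v\rho^2$. For this $i$, the right side of (C.8) is positive.

*Conclusion.* Moving this observation from $\mathcal C_k$ to $\mathcal C_\ell$ strictly lowers the $K$-means cost. This contradicts the optimality of the true partition. ∎
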